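\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\ord}{ord}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Limits of determinantal and Pfaffian formulae for unitary group integrals of Ingham-Siegel and Fisher-Hartwig type}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For symbols $f,g$ with one singularity each, Akemann, Ayg\"un and W\"urfel evaluated the integral of $\det f(AU)\det g(U^\dagger D)$ over $U(N)$ as a determinant divided by the Vandermonde determinant of the eigenvalues of $AD$. We study how far formulae with this denominator extend. The order of the integral is the least $n$ for which the numerator is a finite sum of products of functions of disjoint groups of at most $n$ eigenvalues. We take symbols $e^{P(t)}\prod_i(1+u_it)^{\alpha_i}$ with $|u_i|<1$, non-integer exponents and no rotational symmetry up to rational factors, and count $\deg P$ singularities for the exponential. For every $N\geq2$ the order is $1$ if one symbol has a single singularity, $2$ if both have two, and $N$ in all other cases. In the second case, for even $N$, the integral is an explicit Pfaffian of $U(2)$ integrals. In the last case, for $N\geq3$, no finite sum of determinants or Pfaffians with entries depending on one or two eigenvalues gives the numerator. We also find the order of the three-matrix integral, for non-integer exponents and spectra without root-of-unity ratios. It equals $N$ for simple spectra.
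\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction and Main Results}\label{intro}

Unitary group integrals with external matrices serve as partition functions in gauge theory, and they govern the spectra of sums and products of random matrices. Many of those that can be evaluated follow the pattern of the Harish-Chandra--Itzykson-Zuber integral \cite{HC,IZ}. After multiplication by a Vandermonde determinant they become a determinant or a Pfaffian whose entries depend on only one or two eigenvalues.

Using the character expansion of Balantekin \cite{Bal}, Akemann, Ayg\"un and W\"urfel \cite{AAW} added the unitary Ingham-Siegel and Fisher-Hartwig integrals to this list. Their integrands are built from the symbols $e^t$ and $(1+t)^\alpha$, and they contain one or two Haar distributed matrices. These authors point out that terms such as $\Tr U^2$ cause difficulties, and they ask whether integrals over more than two unitary matrices can be solved. In both situations the dimension of the representation remains in the denominator of the character expansion, and the Cauchy--Binet identity no longer applies.

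The closest earlier results that we know concern a single determinant. Kieburg, Li, Zhang and Forrester \cite{KLZF} show that convolution on $U(N)$ with a cyclic P\'olya ensemble preserves the determinantal form, and they note that general convolutions need not do so. Alexandrov, Mironov, Morozov and Natanzon \cite{AMMN} record that the sum of three Schur functions divided by a dimension is not a KP tau function for generic times. Neither statement rules out a Pfaffian, a hyperpfaffian, or a sum of many determinants. We show that, within a natural family of symbols, the only further case with such a formula is that of two singularities on each side.

Let $dU_N$ be the Haar probability measure on $U(N)$, and put
\[
\Delta_N(x)=\prod_{j<k}(x_j-x_k),\qquad c_N=\prod_{j=0}^{N-1}j!,\qquad \theta=t\frac{d}{dt}.
\]
A \emph{symbol} is a non-zero square integrable function $f(t)=\sum_{m\in\Z}f_mt^m$ on the unit circle. For two symbols and $A,D\in U(N)$ we consider
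\begin{equation}\label{Zdef}
Z_N[f,g](x):=\int dU_N\,\det f(AU)\,\det g(U^\dagger D),
\end{equation}
which depends only on the eigenvalues $x=(x_1,\dots,x_N)$ of $AD$. If $f$ and $g$ are holomorphic near the closed unit disc, the identities below extend analytically to $\|A\|,\|D\|\leq1$.

We begin with the positive result. For polynomials $a=a_0+a_1t+a_2t^2$ and $b=b_0+b_1t+b_2t^2$ let
\begin{equation}
\begin{aligned}
\Res(a,b)&=(a_0b_2-a_2b_0)^2-(a_0b_1-a_1b_0)(a_1b_2-a_2b_1),\\
R_n(a,b)&=\prod_{k=1}^{n-1}\Res(a,b+k\,\theta a)^k .
\end{aligned}
\end{equation}

\begin{theorem}[Pfaffian Formula for Two Singularities]\label{ThmPf}
Let $N=2n$. Suppose that the symbols satisfy $a\,\theta f=bf$ and $\tilde a\,\theta g=\tilde bg$ in the sense of distributions, with polynomials $a,b,\tilde a,\tilde b$ of degree at most two. Then
\begin{equation}\label{PfFormula}
R_n(a,b)R_n(\tilde a,\tilde b)\,Z_N[f,g](x)
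=\frac{c_N}{\Delta_N(x)}\Pf\Big[(x_j-x_k)\,Z_2[a^{n-1}f,\tilde a^{n-1}g](x_j,x_k)\Big]_{j,k=1}^N .
\end{equation}
\end{theorem}

The main examples are the following, and any two of them may be combined:
\[
\begin{array}{c|c|c}
f & a & \Res(a,b+k\,\theta a)\\ \hline
(1+u_1t)^{\alpha_1}(1+u_2t)^{\alpha_2} & (1+u_1t)(1+u_2t) & -u_1u_2(u_1-u_2)^2(\alpha_1+k)(\alpha_2+k)\\
e^{\gamma t}(1+ut)^{\alpha} & 1+ut & -\gamma u^3(\alpha+k)\\
e^{\gamma_1t+\gamma_2t^2} & 1 & 4\gamma_2^2
\end{array}
\]
By the first line, a Fisher-Hartwig integral with four determinants is a Pfaffian whenever the resultants are non-zero. Its entries are given by the same integral over $U(2)$, with all four exponents raised by $n-1$. The last line allows the terms $\Tr[(AU)^2]$ and $\Tr[(U^\dagger D)^2]$ together. The theorem rests on a Pfaffian identity of Okada \cite{Okada}.

For the lower bounds we need a notion that covers all formulae of this kind. The \emph{order} $\ord Z$ of a continuous symmetric function $Z(x)$ on the torus is the least $n$ such that $\Delta_N(x)Z(x)$ is a finite sum of products
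\begin{equation}\label{orddef}
h_1(x_{B_1})\cdots h_s(x_{B_s}),\qquad B_1\sqcup\dots\sqcup B_s=\{1,\dots,N\},\qquad |B_i|\leq n .
\end{equation}
The factors may be arbitrary formal Fourier series, so integrable functions, distributions and power series are all admitted. They may depend in any way on $N$ and on the other parameters. The blocks may vary from term to term, and the number of terms is not restricted.

Antisymmetrising \eqref{orddef} shows that order $1$ means a finite sum of determinants $\det[\phi_j(x_k)]$. After polarisation, order at most $2$ means a finite sum of Pfaffians $\Pf[\omega(x_j,x_k)]$, possibly bordered by columns $\phi_l(x_j)$. Order $N$ means that $\Delta_NZ$ has infinite partition rank in the sense of \cite{Nas}. The one- and two-matrix integrals of \cite{AAW} have order $1$.

Our main result concerns the symbols
\begin{equation}\label{family}
f(t)=e^{P(t)}\prod_{i=1}^{s}(1+u_it)^{\alpha_i},\qquad d(f):=s+\deg P\geq1 .
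\end{equation}
Here $P$ is a polynomial, with $\deg 0=0$, the $u_i$ are distinct with $0<|u_i|<1$, and $\alpha_i\in\C\setminus\Z$. We call $f$ \emph{aperiodic} if there is no root of unity $\zeta\neq1$ for which $f(\zeta t)/f(t)$ is rational. This holds if $P'(0)\neq0$. It also holds if $s\geq1$ and no ratio $u_i/u_j$ with $i\neq j$ is a root of unity.

\begin{theorem}[One, Two or All Eigenvalues]\label{ThmGap}
Let $f,g$ be aperiodic symbols of the form \eqref{family}. For every $N\geq2$,
\begin{equation}
\ord Z_N[f,g]=
\begin{cases}
1&\text{if } d(f)=1\text{ or }d(g)=1,\\
2&\text{if } d(f)=d(g)=2,\\
N&\text{otherwise.}
\end{cases}
\end{equation}
\end{theorem}

The first line is the mechanism known from \cite{AAW,KLZF}. The last line says that one singularity beyond Theorem~\ref{ThmPf} destroys every factorisation. For example, take $f=e^{t+t^2}$ and $g=e^{t+t^3}$. Then $\Delta_NZ_N$ is not a finite sum of products $h(x_B)h'(x_{B^c})$ over proper non-empty subsets $B$, for any $N\geq2$.

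We turn to the question in \cite{AAW} about further unitary matrices. Let $A_i,D_i\in\mathrm{GL}(N,\C)$ have norm at most $1$ for $i=1$, and less than $1$ for $i=2,3$. We define
\begin{equation}\label{Z3}
Z^{(3)}_{\alpha,\beta}:=\int_{U(N)^3}dU_1\,dU_2\,dU_3\,
\det\big[1+A_1U_1A_2U_2A_3U_3\big]^\alpha
\det\big[1+U_3^\dagger D_3U_2^\dagger D_2U_1^\dagger D_1\big]^\beta ,
\end{equation}
and regard it as a function of the eigenvalues $x$ of $A_1D_1$. For a partition $\kappa=(\kappa_1\geq\kappa_2\geq\dots)$ of $N$, let $\kappa^-$ be the partition of $N-1$ obtained by lowering a largest part by one. For two partitions of $N$ we set $o(\kappa,\lambda)=1$ if $N=1$, and otherwise
\begin{equation}\label{odef}
o(\kappa,\lambda)=
\begin{cases}
o(\kappa^-,\lambda^-)&\text{if }\kappa_1+\lambda_1>N,\\
2&\text{if }\kappa=\lambda=(N/2,N/2),\\
N&\text{in all other cases.}
\end{cases}
\end{equation}

\begin{theorem}[Three-Matrix Integrals]\label{ThmThree}
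Let $\alpha,\beta\in\C\setminus\Z$. Suppose that neither $A_2D_2$ nor $A_3D_3$ has two distinct eigenvalues whose ratio is a root of unity. Let $\kappa$ and $\lambda$ list the algebraic multiplicities of their respective eigenvalues. Then
\begin{equation}
\ord Z^{(3)}_{\alpha,\beta}=o(\kappa,\lambda).
\end{equation}
The same holds for the Ingham-Siegel version, in which the first determinant in \eqref{Z3} is replaced by $\exp\Tr[A_1U_1A_2U_2A_3U_3]$.
\end{theorem}

For simple spectra the order is $N$. For $N\geq3$, the formulae of \cite{AAW} therefore have no general three-matrix analogue, even as a finite sum of Pfaffians. For degenerate spectra every order occurs: if $\kappa=(N-1,1)$, the order is the number of parts of $\lambda$.

Finally, orders $1$ and $2$ can be characterised well beyond the family \eqref{family}. Consider the sequences
\begin{equation}\label{rec}
m\mapsto\sum_{i=0}^{n}Q_i(m)f_{m-i},\qquad Q_i\in\C[m].
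\end{equation}
We call $f$ \emph{regular} if each of them either vanishes on all of $\Z$, or is non-zero at all positive integers outside a set of density zero. We let $\rho(f)\in\{1,2,\dots,\infty\}$ be the least $n$ for which \eqref{rec} vanishes identically, with the $Q_i$ not all zero.

Aperiodic symbols \eqref{family} are regular, with $\rho(f)=d(f)$. The symbol $(1+ut)^\alpha h(t)$, with $0<|u|<1$ and $\alpha\notin\Z$, is regular for every $h\not\equiv0$ that is holomorphic in a disc of radius larger than $1/|u|$. Both facts are shown in Appendix~\ref{appB}.

\begin{theorem}[Regular Symbols]\label{ThmReg}
Let $f,g$ be regular symbols and $N\geq2$.
\begin{enumerate}
\item[(a)] We have $\ord Z_N[f,g]\geq\min\{N,\rho(f),\rho(g)\}$.
\item[(b)] The order is $1$ if and only if $\rho(f)=1$ or $\rho(g)=1$.
\item[(c)] For $N\geq3$, the order is $2$ if and only if $\rho(f)=\rho(g)=2$.
\end{enumerate}
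\end{theorem}

Section~\ref{tools} translates the problem into one about the Fourier coefficients of $\Delta_NZ$ and collects the tools. The four theorems are proved in Section~\ref{proofs}, and Section~\ref{concl} lists what remains open. Appendix~\ref{appA} contains a lemma on sums of two Hermitian matrices, and Appendix~\ref{appB} establishes the properties of the symbols.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The Character Expansion and its Coefficients}\label{tools}

We label the irreducible characters of $U(N)$ by integers $m_1>\dots>m_N$. Thus $\chi_{\mathbf m}=\det[t_j^{m_k}]/\Delta_N(t)$, with dimension $\Delta_N(\mathbf m)/c_N$. The Fourier expansion of $\det[t_j^{N-k}f(t_j)]$ gives
\begin{equation}
\det f(U)=\sum_{m_1>\dots>m_N}p_f(\mathbf m)\chi_{\mathbf m}(U),\qquad p_f(\mathbf m)=\det[f_{m_j-N+k}]_{j,k=1}^N ,
\end{equation}
in $L^2(U(N))$. Schur orthogonality then yields the absolutely convergent series
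\begin{equation}\label{expansion}
\Delta_N(x)Z_N[f,g](x)=c_N\sum_{\mathbf m\in\Z^N}\frac{p_f(\mathbf m)\,p_g(\mathbf m)}{\Delta_N(\mathbf m)}\,x_1^{m_1}\cdots x_N^{m_N}.
\end{equation}
Here and below, a quotient of functions on $\Z^N$ is set to zero where its denominator vanishes.

Let $\cF$ be the algebra of all sequences $\Z\to\C$. We also write $m$ for the identity sequence, so that multiplication by $m$ corresponds to $\theta$. For an $N$-dimensional subspace $V\subseteq\cF$ with basis $v_1,\dots,v_N$, put $p_V(\mathbf m)=\det[v_k(m_j)]$. For two such spaces put
\begin{equation}
r_{V,W}=\frac{p_V\,p_W}{\Delta_N}.
\end{equation}
Let $\ord(V,W)$ be the least $n$ such that $r_{V,W}$ is a finite sum of products of functions of disjoint groups of at most $n$ of the $m_j$. Products in disjoint variables are preserved under passage to Fourier coefficients. Hence \eqref{expansion} gives
\begin{equation}\label{translate}
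\ord Z_N[f,g]=\ord(V_f,V_g),
\end{equation}
where $V_f$ consists of the coefficient sequences of $\pi f$, for polynomials $\pi(t)$ of degree less than $N$.

We call $V$ \emph{regular} if every non-zero sequence in the module $\C[m]V$ is non-zero at all positive integers outside a set of density zero. This module is then torsion-free and hence free, and we denote its rank by $\rho(V)$. If $f$ is regular, so is $V_f$, and
\begin{equation}\label{rhoV}
\rho(V_f)=\min\{N,\rho(f)\}.
\end{equation}
Indeed, $\rho(f)$ consecutive shifts of $(f_m)$ are independent over $\C[m]$, and a shortest recurrence expresses the other shifts through them over $\C(m)$. We say that $V$ has \emph{type} $\kappa$, a partition of $N$, if
\begin{equation}\label{type}
V=\bigoplus_i w_i\,\C[m]_{<\kappa_i}
\end{equation}
with sequences $w_i$ that are linearly independent over $\C[m]$. The subscript restricts the degree. In this case $p_V=\det[m_j^\nu w_i(m_j)]$, with rows $j$ and columns $(i,\nu)$, $0\leq\nu<\kappa_i$.

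The first tool is \cite[Theorem 4.7]{Okada}, see also \cite[eq.~(1.8)]{IOTZ}. We state it in homogeneous form.

\begin{lemma}[Okada's Identity]\label{LemOkada}
Let $w_1,w_2,\tilde w_1,\tilde w_2$ be any sequences, and let
\[
\omega(m,m')=\frac{\big(w_1(m)w_2(m')-w_2(m)w_1(m')\big)\big(\tilde w_1(m)\tilde w_2(m')-\tilde w_2(m)\tilde w_1(m')\big)}{m-m'} .
\]
Then, with the columns $i\in\{1,2\}$, $0\leq\nu<n$ in the same order in both determinants,
\begin{equation}
\Pf[\omega(m_j,m_k)]_{j,k=1}^{2n}=\frac{\det[m_j^\nu w_i(m_j)]\,\det[m_j^\nu\tilde w_i(m_j)]}{\Delta_{2n}(\mathbf m)} .
\end{equation}
\end{lemma}

The second tool lowers $N$. For $e\in\Z$ let $V_e=\{v\in V:v(e)=0\}$.

\begin{lemma}[Removing a Variable]\label{LemRemove}
Let $V,W$ be regular of dimension $N\geq2$. There is $e\in\Z$ for which $V_e,W_e$ are regular of dimension $N-1$ and the following hold.
\begin{enumerate}
\item[(a)] $\ord(V_e,W_e)\leq\ord(V,W)$.
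\item[(b)] $\rho(V_e)=\min\{N-1,\rho(V)\}$, and likewise for $W$.
\item[(c)] If $V,W$ have types $\kappa,\lambda$, then $V_e,W_e$ have types $\kappa^-,\lambda^-$. If moreover $\kappa_1+\lambda_1>N$, equality holds in (a).
\end{enumerate}
\end{lemma}

\begin{proof}
By regularity we can choose $e$ so that finitely many prescribed non-zero elements of $V$ and $W$ do not vanish at $e$. Then $V_e$ and $W_e$ have dimension $N-1$, and
\[
r_{V,W}(m_1,\dots,m_{N-1},e)=c\;r_{V_e,W_e}(m_1,\dots,m_{N-1})\prod_{j<N}(m_j-e)^{-1},\qquad c\neq0 .
\]
Both $r_{V,W}(\cdot,e)$ and $r_{V_e,W_e}$ vanish when some $m_j=e$. So they have the same order, which proves (a).

Part (b) is clear if $\rho(V)=N$. Otherwise there is a relation $\sum_im^iv_i=0$ with $v_i\in V$ not all zero, and we require $v_i(e)\neq0$ for some $i$. If $v\in V$ has $v(e)=1$, then $\big(\sum_iv_i(e)m^i\big)v\in\C[m]V_e$. Thus the rank does not drop.

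For (c), let $w_i$ and $\tilde w_i$ be the generators of $V$ and $W$ in \eqref{type}. We require $\phi(e)\neq0$ for $\phi=w_1\tilde w_1$. Since $\kappa_1$ is a largest part, we may subtract multiples of $w_1$ from the other $w_i$ to make them vanish at $e$. Replacing $w_1$ by $(m-e)w_1$ then shows that $V_e$ has type $\kappa^-$. The same applies to $W$.

Now let $\kappa_1+\lambda_1>N$. Take distinct integers $m_0,\dots,m_N$, let $\Pi(m)=\prod_i(m-m_i)$, and write $\hat{\mathbf m}_i$ for the list without $m_i$. Laplace expansion gives $\sum_i(-1)^ip_V(\hat{\mathbf m}_i)v(m_i)=0$ for all $v\in V$. Define a polynomial $Q$ of degree at most $N$ by
\[
\frac{Q(m_i)}{\Pi'(m_i)}=(-1)^ip_V(\hat{\mathbf m}_i)\,w_1(m_i),\qquad i=0,\dots,N.
\]
For a polynomial $S$ of degree at most $N$, the sum $\sum_iS(m_i)/\Pi'(m_i)$ is its coefficient of $m^N$. Taking $v=m^\nu w_1$ with $\nu<\kappa_1$ therefore gives $\deg Q\leq N-\kappa_1$. The corresponding polynomial $\tilde Q$ for $W$ has degree at most $N-\lambda_1$. Hence $\deg Q\tilde Q<N$, and
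\[
\sum_{i=0}^N(-1)^i\phi(m_i)\,r_{V,W}(\hat{\mathbf m}_i)=\frac1{\Delta_{N+1}(m_0,\dots,m_N)}\sum_{i=0}^N\frac{Q(m_i)\tilde Q(m_i)}{\Pi'(m_i)}=0 .
\]
The left-hand side is antisymmetric, so it also vanishes at coinciding arguments. Setting $m_N=e$ writes $r_{V,W}$ as a sum of products of $\phi$ and $r_{V,W}(\cdot,e)$. This gives equality in (a).
\end{proof}

The third tool turns an arbitrary factorisation into an algebraic condition. A function of $N\geq2$ variables \emph{splits} if it is a finite sum of products $h(m_B)h'(m_{B^c})$ over proper non-empty subsets $B\subset\{1,\dots,N\}$. Thus $r_{V,W}$ splits exactly when $\ord(V,W)<N$. Let $J_N\subset\C[m_1,\dots,m_N]$ be the ideal generated by the polynomials
\begin{equation}\label{cuts}
\prod_{j\in B,\;k\notin B}(m_j-m_k)
\end{equation}
for these subsets $B$. We identify $\cF^{\otimes N}$ with the finite sums of products of functions of one variable. The proof of part (a) below adapts an argument of Bik, Draisma and Eggermont \cite{BDE}.

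\begin{lemma}[Splitting]\label{LemSplit}
\leavevmode
\begin{enumerate}
\item[(a)] Let $E$ be a set and suppose that $r:E^N\to\C$ splits. Then $r$ is a linear combination of products $\prod_Br_B(m_B)$ over set partitions with at least two blocks. Each $r_B$ is obtained from $r$ by fixing the variables outside $B$.
\item[(b)] If $r_{V,W}$ splits, then $p_Vp_W\in J_N\cdot\cF^{\otimes N}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Fix a splitting with subsets $B_1,\dots,B_s$. Let $X_M$ be the set of all $M\times\dots\times M$ arrays that have a splitting with the same subsets. It is parametrised polynomially by at most $2sM^{N-1}$ numbers. So for $M>2s$ a non-zero polynomial vanishes on $X_M$.

The family of sets $X_M$ is preserved by linear maps applied separately to the $N$ indices. We may therefore take the polynomial homogeneous in each slice of the array, and polarise it. For some $L$ this gives a non-zero polynomial vanishing on $X_L$ that is \emph{multilinear}: each monomial is a product of $L$ entries, and it uses each of the values $1,\dots,L$ exactly once in each index position.

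In particular this polynomial vanishes on all arrays $T(i_1,\dots,i_N)=r(e^1_{i_1},\dots,e^N_{i_N})$ with $e^j_i\in E$. Among the non-zero multilinear polynomials with this last property choose one, $Q$, with $L$ minimal. After relabelling,
\[
Q=T(L,\dots,L)\,Q_1+Q_2 ,
\]
where $Q_1\neq0$ is multilinear of size $L-1$, and $Q_2$ does not contain $T(L,\dots,L)$. By minimality we can fix the points $e^j_i$ with $i<L$ so that $Q_1$ takes a non-zero value. Put $e_L^j=m_j$ and solve $Q=0$ for $T(L,\dots,L)=r(\mathbf m)$. In each monomial of $Q_2$ the variables $m_1,\dots,m_N$ occur once each, spread over at least two factors. This is the claim.

(b) Let $\Delta_B$ be the Vandermonde determinant of the variables in $B$, and let $z$ denote the fixed variables in $r_B$. Then $\Delta_Br_B$ is a constant multiple of
\[
p_V(m_B,z)\,p_W(m_B,z)\prod_{j\in B}\prod_l(m_j-z_l)^{-1},
\]
which is a finite sum of products of functions of one variable. Multiply the representation in (a) by $\Delta_N$. Each quotient $\Delta_N/\prod_B\Delta_B$ is divisible by one of the polynomials \eqref{cuts}.
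\end{proof}

Part (a) also applies to the continuous function $\Delta_NZ$ on the torus. Order $N$ therefore excludes splittings with completely arbitrary factors as well.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Main Results}\label{proofs}

\subsection{Proof of Theorem~\ref{ThmPf} and a consistency check}

For $i\in\{0,1\}$ and $0\leq\nu<n$ define polynomials by
\[
\pi_{i,0}=t^i,\qquad \pi_{i,\nu+1}=a\,\theta\pi_{i,\nu}+\big(b+(n-1-\nu)\,\theta a\big)\pi_{i,\nu}.
\]
Then $\deg\pi_{i,\nu}\leq2\nu+1$, and the equation $a\,\theta f=bf$ gives
\begin{equation}\label{thetas}
\theta^\nu\big(t^ia^{n-1}f\big)=a^{n-1-\nu}\pi_{i,\nu}\,f .
\end{equation}
The $2n$ polynomials $a^{n-1-\nu}\pi_{i,\nu}$ have degree less than $2n$. We claim that the determinant of their coefficients is $\pm R_n(a,b)$, with a sign that depends only on $n$.

Both expressions are homogeneous polynomials of degree $2n(n-1)$ in the coefficients of $(a,b)$. So we may assume that $a$ is monic of degree two. The polynomials $t^ia^j$ with $i\in\{0,1\}$ and $j<n$ then form a basis that is unitriangular with respect to the monomials. In this basis our matrix is block triangular. Its diagonal block with index $\nu$ is multiplication by $\prod_{k=n-\nu}^{n-1}(b+k\,\theta a)$ on $\C[t]/(a)$. Multiplication by $b+k\,\theta a$ has determinant $\Res(a,b+k\,\theta a)$, and this factor occurs in exactly $k$ blocks. The claim follows.

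Let $w_1,w_2$ be the coefficient sequences of $ta^{n-1}f$ and $a^{n-1}f$, and define $\tilde w_1,\tilde w_2$ from $\tilde a$ and $g$ in the same way. By \eqref{thetas} and the claim,
\[
\det[m_j^\nu w_i(m_j)]\,\det[m_j^\nu\tilde w_i(m_j)]=R_n(a,b)R_n(\tilde a,\tilde b)\,p_f(\mathbf m)\,p_g(\mathbf m),
\]
since the two signs cancel. By \eqref{expansion} for $N=2$, the function $\omega$ of Lemma~\ref{LemOkada} gives the Fourier coefficients of $(x-y)Z_2[a^{n-1}f,\tilde a^{n-1}g](x,y)$. So the Pfaffian in \eqref{PfFormula} has Fourier coefficients $\Pf[\omega(m_j,m_k)]$. Lemma~\ref{LemOkada} and \eqref{expansion} now give \eqref{PfFormula}. \qed

\medskip
As a check, take $N=4$ and $f=g=e^{t^2}$, and let $x\to0$. The left-hand side of \eqref{PfFormula} tends to $4\cdot4$. The right-hand side tends to
\[
12\big(\omega(3,2)\omega(1,0)-\omega(3,1)\omega(2,0)+\omega(3,0)\omega(2,1)\big)=12\big(1-0+\tfrac13\big)=16 .
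\]

\subsection{Proof of Theorems~\ref{ThmGap} and \ref{ThmThree}}

A sequence is \emph{P-recursive} if it satisfies a non-trivial linear recurrence with polynomial coefficients for all large $m$. Both theorems follow from the next statement.

\begin{proposition}\label{PropType}
Let $V,W$ be regular spaces of P-recursive sequences, of types $\kappa$ and $\lambda$. Then $\ord(V,W)=o(\kappa,\lambda)$.
\end{proposition}

From now on $\Bbbk=\C(m)$, and $\cG\supset\Bbbk$ is the algebra of germs of sequences at $+\infty$. Let $\mathcal S\subset\cG$ be the multiplicative set generated by the non-zero elements of $\C[m]V$ and $\C[m]W$. Regularity implies $0\notin\mathcal S$.

\begin{proof}
We use induction on $N$, the case $N=1$ being trivial. If $\kappa_1+\lambda_1>N$, apply Lemma~\ref{LemRemove}(c). If $\kappa=\lambda=(N/2,N/2)$ with $N>2$, the order is at most $2$ by Lemma~\ref{LemOkada}. It is at least $2$, because repeated use of Lemma~\ref{LemRemove} leads to $\kappa=\lambda=(1,1)$. We are left with the case
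\begin{equation}\label{fund}
\kappa_1+\lambda_1\leq N,\quad\text{excluding }\kappa=\lambda=(N/2,N/2)\text{ when }N>2 ,
\end{equation}
in which we must show that $r_{V,W}$ does not split. Suppose that it does. We will replace the generators $w_i,\tilde w_i$ by exponentials and then appeal to Lemma~\ref{LemHorn}.

\emph{Step 1: from sequences to Laurent series.} Let $\mathcal R\subset\cG$ be the $\Bbbk$-algebra generated by all shifts of the $w_i$ and $\tilde w_i$. It is finitely generated because these sequences are P-recursive, and the shift is an automorphism of it. Choose a minimal prime ideal $\mathfrak p$ of $\mathcal R$ disjoint from $\mathcal S$. There are finitely many minimal primes, so the shift by some $h\geq1$ fixes $\mathfrak p$. It therefore acts on the field of fractions $K_0$ of $\mathcal R/\mathfrak p$. The $w_i$ remain independent over $\Bbbk$ in $K_0$, and so do the $\tilde w_i$.

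The algebraic closure of $\Bbbk$ in $K_0$ is a finite extension of $\C(m)$ with an automorphism extending $m\mapsto m+h$. Its branch points in $\C$ form a finite set that is invariant under this translation. So there are none, and the extension is trivial. This argument is standard in difference algebra, cf.\ \cite{vdPS}.

It follows that $K_0\otimes_\Bbbk\bar\Bbbk$ is a field, finitely generated over the algebraic closure $\bar\Bbbk$. The field of Puiseux series over $\bar\Bbbk$ is algebraically closed and has infinite transcendence degree over $\bar\Bbbk$, so our field embeds into it. After renaming a root of the variable we obtain a homomorphism of $\Bbbk$-algebras
\[
\mathcal R\to K:=\bar\Bbbk((\tau)).
\]
The images $w_i(\tau)$ are linearly independent over $\bar\Bbbk$, and so are the $\tilde w_i(\tau)$. Extend this map $\Bbbk$-linearly to $\cG$, and apply it to every tensor factor in Lemma~\ref{LemSplit}(b). This gives $p_Vp_W\in J_N\cdot K^{\otimes N}$, with the tensor product taken over $\C$.

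\emph{Step 2: expansion at the diagonal.} Extend $\partial=d/dm$ to $\bar\Bbbk$, and coefficientwise to $K$. Map the $j$-th factor of $K^{\otimes N}$ by
\[
v\mapsto\sum_{l\geq0}\frac{\eps_j^l}{l!}\,(\partial^lv)(\tau_j).
\]
This defines a homomorphism into the power series in $\eps_1,\dots,\eps_N$ with coefficients in the ring $\bar\Bbbk[[\tau_1,\dots,\tau_N]][(\tau_1\cdots\tau_N)^{-1}]$. It sends $m_j$ to $m+\eps_j$, and hence $m_j-m_k$ to $\eps_j-\eps_k$.

Column operations replace $(m+\eps_j)^\nu$ by $\eps_j^\nu$ in the images of $p_V$ and $p_W$. The ideal $J_N$, now in the variables $\eps_j$, is homogeneous. We may therefore take the component of degree $\sum_i\binom{\kappa_i}2+\sum_i\binom{\lambda_i}2$ in $\eps$, which is
\begin{equation}\label{leading}
\det[\eps_j^\nu w_i(\tau_j)]\,\det[\eps_j^\nu\tilde w_i(\tau_j)].
\end{equation}
Thus the coefficient in \eqref{leading} of every monomial in $\tau_1,\dots,\tau_N$ lies in $\bar\Bbbk\otimes J_N$.

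\emph{Step 3: from Laurent series to exponentials.} Since $\kappa_1\geq\kappa_2\geq\dots$, subtracting from $w_i$ a $\bar\Bbbk$-linear combination of $w_1,\dots,w_{i-1}$ amounts to column operations in \eqref{leading}. By independence over $\bar\Bbbk$, such operations and rescalings achieve $w_i=\tau^{y_i}(1+O(\tau))$ with distinct integers $y_i$. Similarly we achieve $\tilde w_i=\tau^{z_i}(1+O(\tau))$ with distinct integers $z_i$.

The component of \eqref{leading} of total degree $\sum_i\kappa_iy_i+\sum_i\lambda_iz_i$ in the $\tau_j$ is then
\[
\det[\eps_j^\nu\tau_j^{y_i}]\,\det[\eps_j^\nu\tau_j^{z_i}] .
\]
As a Laurent polynomial in the $\tau_j$, it has coefficients in $(\bar\Bbbk\otimes J_N)\cap\C[\eps]=J_N$. Substituting $\tau_j=e^{\eps_j}$ contradicts Lemma~\ref{LemHorn}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmGap}]
By Lemma~\ref{LemSymbols}, Proposition~\ref{PropType} applies to $V_f$ and $V_g$. The type $\kappa$ of $V_f$ has $\min\{N,d(f)\}$ parts, with $\kappa_1=\lceil N/d(f)\rceil$, and similarly for the type $\lambda$ of $V_g$. Assume $d(f)\leq d(g)$.

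If $d(f)=1$, then $\kappa=(N)$, and \eqref{odef} gives order $1$. If $d(f)\geq2$ and $N=2$, both types are $(1,1)$ and the order is $2$. If $d(f)=d(g)=2$, at most one step of \eqref{odef} leads to two equal parts on each side, and the order is $2$. In the remaining case $N\geq3$, the partition $\lambda$ has at least three parts, and
\[
\kappa_1+\lambda_1\leq\lceil N/2\rceil+\lceil N/3\rceil\leq N .
\]
So the order is $N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmThree}]
By \cite[Corollary 2.1]{AAW}, the coefficient of $\chi_{\mathbf m}(X)$ in $\det[1+X]^\alpha$ is a non-zero constant times
\[
\Delta_N(\mathbf m)\prod_{j=1}^N\frac{1}{\Gamma(m_j+1)\,\Gamma(\alpha+N-m_j)} .
\]
For $\exp\Tr X$ the second Gamma function is absent. Integration over $U_3$, $U_2$ and $U_1$ in turn produces $\prod_{i=1}^3\chi_{\mathbf m}(A_iD_i)$, divided by the third power of the dimension. Hence
\[
\Delta_N(x)Z^{(3)}_{\alpha,\beta}=c\sum_{m_1>\dots>m_N}\frac{\chi_{\mathbf m}(A_2D_2)\,\chi_{\mathbf m}(A_3D_3)}{\Delta_N(\mathbf m)}\,\det[x_j^{m_k}]\prod_{j=1}^Nw(m_j),\qquad c\neq0 .
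\]
Here $1/w(m)=\Gamma(m+1)^2\,\Gamma(\alpha+N-m)\,\Gamma(\beta+N-m)$, without the factor containing $\alpha$ in the Ingham-Siegel version. The sequence $w$ is non-zero for $m\geq0$, and $w(m+1)/w(m)$ is rational there.

Let $\mu_i$ and $\tilde\mu_i$ be the distinct eigenvalues of $A_2D_2$ and $A_3D_3$. By the confluent Weyl character formula, the Fourier coefficients of $\Delta_NZ^{(3)}_{\alpha,\beta}$ are a non-zero multiple of $r_{V,W}$, where
\[
V=\bigoplus_i w(m)\mu_i^m\,\C[m]_{<\kappa_i},\qquad W=\bigoplus_i\tilde\mu_i^m\,\C[m]_{<\lambda_i}.
\]
Consider a sum $\sum_iQ_i(m)\mu_i^m$ with polynomials $Q_i$ not all zero. By the Skolem--Mahler--Lech theorem it has only finitely many zeros in the positive integers, since no ratio of distinct $\mu_i$ is a root of unity. The same holds for the $\tilde\mu_i$. So $V$ and $W$ are regular, of types $\kappa$ and $\lambda$, and Proposition~\ref{PropType} applies.
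\end{proof}

\subsection{Proof of Theorem~\ref{ThmReg}}

By \eqref{translate} and \eqref{rhoV} it suffices to consider two regular spaces $V,W$.

\emph{Upper bounds.} Let $w_1,\dots,w_{\rho(V)}$ be a basis of the free module $\C[m]V$. Choose $M$ with $V\subseteq\bigoplus_iw_i\C[m]_{<M}$, and let $L_1,\dots,L_M$ be the Lagrange polynomials for $M$ distinct nodes. Any $k$ of them span a space $\pi(m)\,\C[m]_{<k}$, where $\pi$ vanishes at the other nodes. Expanding in the basis $w_iL_\nu$ thus writes $p_V$ as a linear combination of determinants $p_{V'}$. Each $V'$ is regular and has a type with at most $\rho(V)$ parts.

If $\rho(V)=1$, each $p_{V'}/\Delta_N$ is a product of functions of one variable, so the order is $1$ for every $W$. If $\rho(V)=\rho(W)=2$, we expand both $p_V$ and $p_W$. Two types with at most two parts satisfy $\kappa_1+\lambda_1>N$ unless both equal $(N/2,N/2)$. By Lemmas~\ref{LemRemove}(c) and \ref{LemOkada}, every term therefore has order at most $2$.

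\emph{Lower bounds.} By Lemma~\ref{LemRemove}(a) and (b) and by symmetry, it remains to show that $r_{V,W}$ does not split in the two cases
\[
\text{(A)}\quad\rho(V)=\rho(W)=N\geq2,\qquad\qquad\text{(B)}\quad N=3,\quad\rho(V)=2,\quad\rho(W)=3 .
\]
Choose a prime ideal of $\cG$ disjoint from $\mathcal S$, and let $K$ now be an algebraic closure of the field of fractions of the quotient. The homomorphism $\cF\to K$ is injective on $\C[m]V$ and on $\C[m]W$. Let $F,G\in K^N$ be the vectors formed by bases of $V$ and $W$. Let $\Sigma=\mathrm{Aut}(K/\Bbbk)$, whose fixed field is $\Bbbk$.

The $K$-span of the vectors $\sigma F$, $\sigma\in\Sigma$, is stable under $\Sigma$, so its reduced echelon basis has entries in $\Bbbk$. It is thus the smallest subspace defined over $\Bbbk$ that contains $F$, and it has dimension $\rho(V)$. The same holds for $G$ and $W$. Suppose that $r_{V,W}$ splits, so that $p_Vp_W\in J_N\cdot K^{\otimes N}$ by Lemma~\ref{LemSplit}(b).

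\emph{Case (A).} For any $\sigma_1,\dots,\sigma_N\in\Sigma$, the homomorphism $K^{\otimes N}\to K$ that acts as $\sigma_j$ on the $j$-th factor annihilates $J_N$. Hence
\[
\det[\sigma_1F,\dots,\sigma_NF]\,\det[\sigma_1G,\dots,\sigma_NG]=0 .
\]
By the Cauchy--Binet identity, all linear combinations of the rank one matrices $\sigma F(\sigma G)^T$ are singular. In this situation the matroid intersection theorem, in the form given by Lov\'asz \cite{Lov}, provides subspaces $\cA,\cB\subseteq K^N$ with $\dim\cA+\dim\cB<N$ such that every $\sigma$ satisfies $\sigma F\in\cA$ or $\sigma G\in\cB$.

Consider the pairs with this covering property for which $\dim\cA+\dim\cB$ is minimal. If $(\cA,\cB)$ and $(\cA',\cB')$ are two of them, so are $(\cA\cap\cA',\cB+\cB')$ and $(\cA+\cA',\cB\cap\cB')$. Indeed, these pairs also cover, and their dimensions have the same total. Hence exactly one minimal pair has the least $\dim\cA$, and this pair is stable under $\Sigma$. But then $F\in\cA$ implies $\cA=K^N$, and $G\in\cB$ implies $\cB=K^N$. This is a contradiction.

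\emph{Case (B).} The vectors $\sigma F$ span a plane $\{v:c\cdot v=0\}$, where $c\in\Bbbk^3$ is normalised to have one entry equal to $1$. The stabilisers of the lines $KF$ and $KG$ are proper subgroups of $\Sigma$, so some $\sigma_2$ lies in neither. Choose $\sigma_3$ with $\det[G,\sigma_2G,\sigma_3G]\neq0$.

Extend $\partial=d/dm$ to a derivation of $K$. Map the three tensor factors to $K[\eps]/(\eps^2)$ by the identity, by $\sigma_2$ and by $(1+\eps\partial)\sigma_3$. Each generator of $J_3$ is a product of two differences, so it is mapped to zero. The image of $p_W$ is a unit, and therefore the image of $p_V$ vanishes. This gives $\det[F,\sigma_2F,\partial\sigma_3F]=0$, that is, $c\cdot\partial\sigma_3F=0$.

Differentiating $c\cdot\sigma_3F=0$ and applying $\sigma_3^{-1}$, we find $\partial c\cdot F=0$. So $\partial c$ is proportional to $c$, and the normalisation forces $\partial c=0$. Then $c\in\C^3$, which contradicts the linear independence of the basis of $V$. \qed

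%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions and Open Questions}\label{concl}

For aperiodic symbols \eqref{family}, the integral \eqref{Zdef} keeps the order $1$ found in \cite{AAW} as long as one symbol has a single singularity. Two singularities on each side lead to Pfaffians, and one more couples all $N$ eigenvalues. A third unitary matrix does the same for generic external matrices and non-integer exponents. The proof relates this gap to linear algebra. Two projections always decompose into blocks of size at most two, whereas a generic pair of Hermitian matrices with multiplicities as in \eqref{fund} is irreducible.

The lower bounds concern finite sums with the denominator $\Delta_N(x)$. They do not exclude representations with additional integrations, or determinants whose entries depend on all eigenvalues. It would be interesting to know whether another polynomial denominator can ever lower the order. We have also left open the order for rotationally symmetric symbols such as $e^{t^3}$, and its exact value for regular symbols in the cases not settled by Theorems~\ref{ThmGap} and \ref{ThmReg}.

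%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\appendix
\section{Sums of Two Hermitian Matrices}\label{appA}

The following proof combines the product formula for orbital integrals, cf.\ \cite{DRW}, with a dimension count of the kind used by Kac \cite{Kac} for representations of quivers.

\begin{lemma}\label{LemHorn}
Let $\kappa,\lambda$ be partitions of $N$ that satisfy \eqref{fund}. Let the $y_i$ be distinct real numbers, and likewise the $z_i$. Put
\[
p(\eps)=\det[\eps_j^\nu e^{y_i\eps_j}]_{\,j;\;\nu<\kappa_i},\qquad q(\eps)=\det[\eps_j^\nu e^{z_i\eps_j}]_{\,j;\;\nu<\lambda_i}.
\]
Then $pq$ is not a finite sum $\sum_\gamma e^{\gamma\cdot\eps}Q_\gamma(\eps)$ with $\gamma\in\mathbb R^N$ and all $Q_\gamma\in J_N$.
\end{lemma}

\begin{proof}
Let $\mathcal O$ be the manifold of Hermitian matrices with eigenvalues $y_i$ of multiplicities $\kappa_i$. It has dimension $N^2-\sum_i\kappa_i^2$. Define $\tilde{\mathcal O}$ from the $z_i$ and $\lambda_i$ in the same way.

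We first find a pair in $\mathcal O\times\tilde{\mathcal O}$ with no common invariant subspace other than $0$ and $\C^N$. Such a subspace, of dimension $N'$, and its orthogonal complement, of dimension $N''$, divide the multiplicities as $\kappa_i=\kappa_i'+\kappa_i''$ and $\lambda_i=\lambda_i'+\lambda_i''$. Parametrise the pairs with given data by the subspace, which contributes $2N'N''$ real dimensions, and by the four restricted matrices. The number of parameters falls short of $\dim(\mathcal O\times\tilde{\mathcal O})$ by
\begin{equation}\label{codim}
2\Big(N'N''-\sum_i\kappa_i'\kappa_i''-\sum_i\lambda_i'\lambda_i''\Big).
\end{equation}
The Cauchy--Schwarz inequality gives
\[
\sum_i\kappa_i'\kappa_i''\leq\kappa_1\sum_i\frac{\kappa_i'\kappa_i''}{\kappa_i}=\kappa_1\Big(N'-\sum_i\frac{(\kappa_i')^2}{\kappa_i}\Big)\leq\kappa_1\frac{N'N''}{N}.
\]
Equality throughout requires $\kappa_i'=\kappa_iN'/N$ for all $i$, and then that all parts of $\kappa$ are equal and at least $2$. The same holds for $\lambda$. Since $\kappa_1+\lambda_1\leq N$, the number \eqref{codim} is non-negative. It can vanish only if both partitions have equal parts of size at least $2$ and $\kappa_1+\lambda_1=N$. This is the case excluded in \eqref{fund}. So the reducible pairs have measure zero, and an irreducible pair $(H,\tilde H)$ exists.

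At this pair, the differential of the addition map on $\mathcal O\times\tilde{\mathcal O}$ has an image whose orthogonal complement consists of the Hermitian matrices commuting with both $H$ and $\tilde H$. These are scalar. Consequently the spectra of $H+U\tilde HU^\dagger$, $U\in U(N)$, contain a non-empty open subset of the hyperplane $\sum_j\xi_j=\Tr(H+\tilde H)$.

For Hermitian $C$ and real $\eps$ let
\[
\Phi_C(\eps)=\int dU_N\exp\Tr\big[\mathrm{diag}(\eps)\,UCU^\dagger\big]>0 .
\]
By \cite{HC,IZ}, $\Delta_N(\eps)\Phi_C(\eps)=c_N\det[e^{\xi_k\eps_j}]/\Delta_N(\xi)$, where $\xi=\xi(C)$ is the spectrum and limits are taken at coinciding eigenvalues. Thus $\Delta_N\Phi_H$ and $\Delta_N\Phi_{\tilde H}$ are non-zero multiples of $p$ and $q$. Moreover $S(\partial_\eps)[\Delta_N\Phi_C]=S(\xi(C))\,\Delta_N\Phi_C$ for every symmetric polynomial $S$. Invariance of the Haar measure gives
\begin{equation}\label{prodformula}
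\frac{p\,q}{\Delta_N}=c\,\Delta_N\Phi_H\Phi_{\tilde H}=c\int dU_N\,\Delta_N\Phi_{H+U\tilde HU^\dagger},\qquad c\neq0 .
\end{equation}

Suppose that $pq$ had the stated form. Then $pq/\Delta_N$ would be a finite sum of terms $e^{\gamma\cdot\eps}Q(\eps)/(\Delta_B\Delta_{B^c})$, with polynomials $Q$ and proper non-empty subsets $B$. The operator $\sum_{j\in B}\partial_{\eps_j}$ annihilates $\Delta_B\Delta_{B^c}$, so a power of $\sum_{j\in B}(\partial_{\eps_j}-\gamma_j)$ annihilates such a term. Multiply all these powers and all their images under permutations of the variables. This gives a real symmetric polynomial $S$ such that $S(\partial_\eps)$ annihilates $pq/\Delta_N$.

Apply $S(\partial_\eps)^2$ to \eqref{prodformula}. Positivity of $\Phi$ shows that $S$ vanishes on the spectrum of $H+U\tilde HU^\dagger$ for every $U$. These spectra therefore lie in finitely many hyperplanes $\sum_{j\in B}\xi_j=\mathrm{const}$ with $B$ proper and non-empty. Such hyperplanes cannot cover the open set found above.
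\end{proof}

\section{Properties of the Symbols}\label{appB}

\begin{lemma}\label{LemSymbols}
Let $f$ be an aperiodic symbol \eqref{family}, and let $d=d(f)$. Then $f$ is regular, with $\rho(f)=d$. The space $V_f$ consists of P-recursive sequences, and it has a type with $\min\{N,d\}$ parts, the largest of which is $\lceil N/d\rceil$.
\end{lemma}

\begin{proof}
Put $a=\prod_i(1+u_it)$ and $\ell=\deg P$. We have $a\,\theta f=bf$ with a polynomial $b$ of degree at most $d$. Hence $\rho(f)\leq d$, and all sequences \eqref{rec} are P-recursive.

Conversely, a recurrence of order $n$ is an equation $\sum_{j=0}^kq_j(t)\,\theta^jf=0$ with $\deg q_j\leq n$, $k\geq1$ and $q_k\neq0$. The leading coefficient vanishes at the branch points of $f$, so $\deg q_k\geq s$. If $\ell\geq1$, the rational function $\theta^jf/f$ grows exactly like $t^{j\ell}$ at infinity, which forces $\deg q_k+k\ell\leq n+(k-1)\ell$. In either case $n\geq s+\ell$. Thus $\rho(f)=d$.

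For regularity we use the theorem of Methfessel \cite{Meth}, which extends work of B\'ezivin \cite{Bez}: the set of zeros in $\mathbb N$ of a complex P-recursive sequence is the union of finitely many arithmetic progressions and a set of density zero. A non-zero sequence \eqref{rec} is the coefficient sequence of $\pi f$, for some non-zero rational function $\pi$ without poles in the closed unit disc. If it vanished on an infinite progression $c+h\mathbb N$, then
\[
\sum_{\zeta^h=1}\zeta^{-c}\,\pi(\zeta t)f(\zeta t)
\]
would be a polynomial. However, the functions $1$ and $f(\zeta t)$, $\zeta^h=1$, have rational logarithmic derivatives, and no ratio of two of them is rational. They are therefore linearly independent over $\C(t)$, since differentiating a shortest relation would produce a shorter one. So $f$ is regular.

It remains to find the type of $V=V_f$. By regularity, the map $m-z:V\to V+mV$ is injective for every $z\in\C$, and so is the inclusion. Kronecker's normal form of matrix pencils \cite[Ch.~XII]{Gant} then gives sequences $w_i$ and a partition $\kappa$ with
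\[
V=\bigoplus_iw_i\,\C[m]_{<\kappa_i},\qquad V+mV=\bigoplus_iw_i\,\C[m]_{<\kappa_i+1}.
\]
Consequently the space $V^{(j)}=\{v:v,mv,\dots,m^jv\in V\}$ has dimension $\sum_i\max\{\kappa_i-j,0\}$.

We compute this dimension directly. Since $\alpha_i\notin\Z$, the operation $\pi\mapsto\theta(\pi f)/f$ lowers the order of a non-zero rational function at each point $-1/u_i$ by exactly one. It creates no other finite poles. It raises the degree at infinity by exactly $\ell$ if $\ell\geq1$, and it does not raise it if $\ell=0$. So $\pi f$ belongs to $V^{(j)}$ exactly when $\pi$ is a polynomial divisible by $a^j$ with $\deg\pi<N-j\ell$. This gives
\[
\sum_i\max\{\kappa_i-j,0\}=\max\{N-jd,0\},\qquad j\geq0 .
\]
Hence $\kappa_1=\lceil N/d\rceil$, and the case $j=1$ shows that $\kappa$ has $\min\{N,d\}$ parts. By \eqref{rhoV} this number equals $\rho(V)$, so the $w_i$ are independent over $\C[m]$.
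\end{proof}

Finally, let $f=(1+ut)^\alpha h(t)$ be as described before Theorem~\ref{ThmReg}. A non-zero sequence \eqref{rec} is then the coefficient sequence of $(1+ut)^{\alpha'}\tilde h(t)$. Here $\alpha'\in\alpha+\Z$, and $\tilde h$ is holomorphic in the same disc as $h$, with $\tilde h(-1/u)\neq0$. By Darboux's method the sequence is asymptotic to $\tilde h(-1/u)\binom{\alpha'}{m}u^m$. It is therefore non-zero for all large $m$, and $f$ is regular.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\begin{thebibliography}{99}

\bibitem{AAW} G.~Akemann, N.~Ayg\"un and T.~R.~W\"urfel, \emph{Generalised unitary group integrals of Ingham-Siegel and Fisher-Hartwig type}, arXiv:2305.19852.

\bibitem{AMMN} A.~Alexandrov, A.~Mironov, A.~Morozov and S.~Natanzon, \emph{On KP-integrable Hurwitz functions}, arXiv:1405.1395.

\bibitem{Bal} A.~B.~Balantekin, \emph{Character expansions, Itzykson-Zuber integrals, and the QCD partition function}, Phys. Rev. D \textbf{62} (2000) 085017.

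\bibitem{Bez} J.-P.~B\'ezivin, \emph{Une g\'en\'eralisation du th\'eor\`eme de Skolem-Mahler-Lech}, Quart. J. Math. Oxford \textbf{40} (1989) 133--138.

\bibitem{BDE} A.~Bik, J.~Draisma and R.~H.~Eggermont, \emph{Polynomials and tensors of bounded strength}, arXiv:1805.01816.

\bibitem{DRW} A.~H.~Dooley, J.~Repka and N.~J.~Wildberger, \emph{Sums of adjoint orbits}, Linear Multilinear Algebra \textbf{36} (1993) 79--101.

\bibitem{Gant} F.~R.~Gantmacher, \emph{The Theory of Matrices}, Vol.~2, Chelsea, New York, 1959.

\bibitem{HC} Harish-Chandra, \emph{Differential operators on a semisimple Lie algebra}, Amer. J. Math. \textbf{79} (1957) 87--120.

\bibitem{IOTZ} M.~Ishikawa, S.~Okada, H.~Tagawa and J.~Zeng, \emph{Generalizations of Cauchy's determinant and Schur's Pfaffian}, arXiv:math/0411280.

\bibitem{IZ} C.~Itzykson and J.-B.~Zuber, \emph{The planar approximation. II}, J. Math. Phys. \textbf{21} (1980) 411--421.

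\bibitem{Kac} V.~G.~Kac, \emph{Infinite root systems, representations of graphs and invariant theory}, Invent. Math. \textbf{56} (1980) 57--92.

\bibitem{KLZF} M.~Kieburg, S.-H.~Li, J.~Zhang and P.~J.~Forrester, \emph{Cyclic P\'olya ensembles on the unitary matrices and their spectral statistics}, arXiv:2012.11993.

\bibitem{Lov} L.~Lov\'asz, \emph{Singular spaces of matrices and their application in combinatorics}, Bol. Soc. Brasil. Mat. \textbf{20} (1989) 87--99.

\bibitem{Meth} C.~Methfessel, \emph{On the zeros of recurrence sequences with non-constant coefficients}, Arch. Math. \textbf{74} (2000) 201--206.

\bibitem{Nas} E.~Naslund, \emph{The partition rank of a tensor and $k$-right corners in $\mathbb F_q^n$}, J. Combin. Theory Ser. A \textbf{174} (2020) 105190.

\bibitem{Okada} S.~Okada, \emph{Applications of minor summation formulas to rectangular-shaped representations of classical groups}, J. Algebra \textbf{205} (1998) 337--367.

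\bibitem{vdPS} M.~van der Put and M.~F.~Singer, \emph{Galois Theory of Difference Equations}, Lecture Notes in Math. 1666, Springer, Berlin, 1997.

\end{thebibliography}

\end{document}
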